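# The Complexity of Exact $L_0$-Segmentation on Graphs of Small Width

Claude

*Autonomous unpublished manuscript*

We study how far exact least squares segmentation extends beyond chains and trees. For rational data written in binary, the $L_0$-penalized problem is shown to be NP-complete on series-parallel graphs, even with unit weights and a single fixed penalty. On graphs of fixed pathwidth $w$, we give a dynamic programming algorithm with running time $\exp(O(\log^{w+2}L))$, where $L$ is the input length. Under the Exponential Time Hypothesis, the power of the logarithm must grow linearly with $w$. Both lower bounds rely on data of high precision.

**Key Words:** Changepoints; Dynamic programming; Pathwidth; Potts model; Treewidth; Viterbi.

## 1. INTRODUCTION

Least squares segmentation fits a piecewise constant signal to observations $y_1,\dots,y_N$ on the vertices of a graph $G=(V,E)$. The fit is a vector $\beta\in\mathbb R^N$ that minimizes

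$$F(\beta)=\sum_{v\in V}(y_v-\beta_v)^2+\lambda\sum_{uv\in E}1\{\beta_u\ne\beta_v\},\tag{1}$$

where $\lambda>0$ is a tuning parameter. A *segment* is a maximal connected set on which $\beta$ is constant, and that constant is its *level*. At a minimizer, each level is the mean of the data in its segment.

On a chain, Criterion (1) can be minimized by the dynamic program of Bellman (1961). Johnson (2013) instead ran the Viterbi algorithm with a continuous state, storing each message as a piecewise quadratic function; see also Rigaill (2015). He also suggested carrying this approach to tree-structured versions of the Fused Lasso. Kolmogorov, Pock, and Rolínek (2016) did so, and Li and Han (2026) recently gave a polynomial algorithm for the $L_0$ penalty on trees. On general graphs, Potts criteria are NP-hard and one settles for approximations (Boykov, Veksler, and Zabih 2001; Fan and Guan 2018).

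Between these cases lie the graphs of small width. A *tree decomposition* places sets of vertices, called bags, at the nodes of a tree. Every vertex and every edge must lie in some bag, and the bags containing a given vertex must form a subtree. The *treewidth* is the least possible size of the largest bag, minus one. The *pathwidth* is defined in the same way with a path in place of the tree. Forests have treewidth at most one, and we call a graph *series-parallel* if it has treewidth at most two. An image with $w$ rows has pathwidth at most $w$.

If the levels come from a given finite list, the Viterbi algorithm runs in polynomial time for every fixed treewidth (Bertelè and Brioschi 1972). We ask whether this survives the passage to continuous levels, as it does on chains and trees. Under standard hypotheses it does not, and it fails differently for the two notions of width. Throughout, the inputs are rational, $L$ is their total binary length, and ETH is the Exponential Time Hypothesis.

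| Graphs | Exact minimization of (1) | Source |
|---|---|---|
| Treewidth 1 | Polynomial | Li and Han (2026) |
| Fixed pathwidth $w$ | Time $\exp(O(\log^{w+2}L))$ | Theorem 1 |
| Pathwidth $5t+6$, fixed $t\ge1$ | Not in time $\exp(o(\log^{t+1}L))$, under ETH | Theorem 3 |
| Treewidth 2 | NP-complete | Theorem 2 |

Thus, unless P = NP, the polynomial algorithm for trees cannot be extended even to treewidth two. Under ETH, the complexity for large fixed pathwidth $w$ is $\exp((\log L)^{\Theta(w)})$, so the problem is then neither polynomial nor NP-hard.

Del Pia and Khajavirad (2026) found a similar threshold between treewidth one and two for box-constrained quadratic programs. There, neighboring continuous variables multiply one another. In (1) they interact only through a test of equality, and the main task in our lower bounds is to build precise multiplication from such tests.

Section 2 derives the algorithm. Section 3 treats series-parallel graphs, and Section 4 proves the lower bound for fixed pathwidth. Section 5 discusses the scope of the results. Four lemmas are proved in the Appendix.

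## 2. THE DYNAMIC PROGRAMMING ALGORITHM FOR FIXED PATHWIDTH

This section constructs a finite list that contains every level of an optimal fit. One pass of the ordinary Viterbi algorithm then solves the problem.

Fix $w$, and put $k=w+1$ and $\nu=2k^2$. Compute a path decomposition $B_1,\dots,B_n$ with $n=O(N)$ and bags of size at most $k$ (Bodlaender 1996). Pad it so that $B_1$ and $B_n$ are empty. A *window* is an interval $I=[a,b]$ of indices. Write $V_I=\bigcup_{i\in I}B_i$ and $\partial I=B_a\cup B_b$. All neighbors of a vertex in $V_I\setminus\partial I$ belong to $V_I$.

We first remove ties. The *value* of a partition of $V$ is its within-block sum of squares plus the penalties of the edges between blocks. The minimum of $F$ is the least value of a partition into connected blocks. These values have a common denominator $\Delta$ of polynomial length: take $N!$ times the denominator of $\lambda$ times the squared denominators of the data.

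Number the edges $e=1,2,\dots$, and give edge $e$ the penalty $\lambda_e=\lambda+2^{-e}/\Delta$. Distinct partitions into connected blocks now have distinct values, and the best one is also optimal for the original problem. In this section $F$ denotes the perturbed criterion and $\hat\beta$ its unique minimizer.

Let $\Lambda$ be a finite set of means of subsets of the data, and let $\theta_1,\dots,\theta_\nu$ be symbols. A *pattern* on $I$ gives each $v\in V_I$ a label $\ell_v$, which is either a symbol or a member of $\Lambda$. When real values are assigned to the symbols, its cost is

$$\sum_{v\in V_I}(y_v-\ell_v(\theta))^2+\sum_{uv\in E,\ u,v\in V_I}\lambda_{uv}1\{\ell_u\ne\ell_v\}.\tag{2}$$

The indicator compares the labels, not their values.

**Lemma 1.** *Fix a window $I$, and prescribe a symbol at each vertex of $\partial I$. One can list patterns obeying this prescription so that, for every $\theta\in\mathbb R^\nu$, the list contains one of least cost among all such patterns. The list has length $(N+|\Lambda|)^{O(\log N)}$, and the time is within a factor $L^{O(1)}$ of this bound.*

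This is a standard bound for parametric shortest paths. The doubling argument goes back to Gusfield (1980); for several parameters see Barth, Funke, and Proissl (2022). Algorithm 1 applies it $k$ times, with the levels found in one round serving as states in the next.

---

**Algorithm 1** Segmentation on a graph of pathwidth $w$.

1. Set $\Lambda_0=\emptyset$.
2. For $j=1,\dots,k$:
   - For every window and every prescription on its boundary, compute the list of Lemma 1 with $\Lambda=\Lambda_{j-1}$.
   - Split each listed pattern into maximal connected sets with a common label.
   - Let $\Lambda_j$ consist of the data means of all these sets.
3. Minimize $F$ over $\Lambda_k^V$ by the Viterbi algorithm.

---

**Theorem 1.** *For each fixed $w$, Algorithm 1 minimizes (1) on graphs of pathwidth at most $w$ in time $\exp(O(\log^{w+2}N))\,L^{O(1)}$.*

*Proof.* All segments below are those of $\hat\beta$. We prove the following claim for $j=0,\dots,k$.

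> Let $I$ be a window. Suppose that at most $2k(k-j)$ segments are marked, including all that meet $\partial I$. Suppose also that each bag of $I$ has at most $j$ vertices in unmarked segments. Then every unmarked segment meeting $V_I$ has its level in $\Lambda_j$.

For $j=0$ there is no such segment. Let $j\ge1$, and let $A$ be one. Since $A$ is connected, the bags that meet it form a window $J$. Since $A$ avoids $\partial I$, we have $J\subset I$.

Mark in addition the segments that meet $\partial J$. There are at most $2k$ of them, and $A$ is one. Every bag of $J$ meets $A$, so it now has at most $j-1$ vertices in unmarked segments. By induction, the unmarked segments meeting $V_J$ have levels in $\Lambda_{j-1}$.

Give each marked segment its own symbol, with value equal to its level. Label the other segments by their levels. This defines a pattern on $J$, with symbols on $\partial J$, whose cost is the part of $F(\hat\beta)$ supported on $V_J$. The corresponding list contains a pattern $\ell$ that costs no more.

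Substitute the values of $\ell$ into $\hat\beta$. The boundary values are unchanged, and equal labels have equal values, so $F$ does not increase. By uniqueness, the values of $\ell$ agree with $\hat\beta$. Moreover, no edge has different labels but equal values, since $\ell$ would then cost strictly more than the original pattern. Hence $A$ is a maximal connected set with a common label in $\ell$. Its mean, which is its level, belongs to $\Lambda_j$. This proves the claim.

Taking $j=k$, $I=[1,n]$, and no marked segments gives $\hat\beta\in\Lambda_k^V$.

There are $O(N^2)$ pairs of a window and a prescription, so Lemma 1 gives

$$\log(N+|\Lambda_j|)=O\big(\log N\cdot\log(N+|\Lambda_{j-1}|)\big).$$

Thus $\log|\Lambda_k|=O(\log^{k+1}N)$. The final pass has at most $|\Lambda_k|^k$ states per bag, and the time bound follows. ∎

## 3. SEGMENTATION ON SERIES-PARALLEL GRAPHS

The preceding proof uses the fact that a window has only two ends. In a tree decomposition, the bags meeting a segment can have many ends. This section shows that the difference is essential.

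**Theorem 2.** *Given a series-parallel graph, rational data in $[-1,1]$, and a rational threshold, it is NP-complete to decide whether the minimum of (1) with $\lambda=6$ is at most the threshold.*

Both lower bounds pass through an intermediate problem. A *program of range $R$* is an integer polynomial $P$ of degree at most two, to be minimized. Each variable is either *real* or *discrete*, and discrete variables take values in $\{0,\dots,R-1\}$. We require that

(a) no monomial is a product of two distinct real variables;

(b) the square of each real variable has a positive perfect square as its coefficient.

The *graph* of $P$ joins variables that share a monomial. The *size* of $P$ is its number of variables and monomials.

We start from Subset Sum, which asks whether some of the positive integers $a_1,\dots,a_n$ add up to $T$. For $R>\sum_i a_i$, the usual running-sum encoding (see, e.g., Bienstock and Muñoz 2018) gives the program

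$$P_0=z_0^2+(z_n-T)^2+\sum_{i=1}^n\big[(z_i-z_{i-1}-a_ij_i)^2+j_i(j_i-1)\big],\tag{3}$$

in which all variables are discrete. Its minimum is $0$ if the answer is yes and at least $1$ otherwise. Its graph is a chain of triangles and has pathwidth two.

The range of (3) is exponentially large. We reduce it by replacing each discrete variable with a real variable that is controlled by new discrete variables of smaller range. The next lemma justifies all such replacements.

**Lemma 2.** *Consider discrete variables of range $R$, together with "old" and "new" real variables. Let $\tilde P$ be an integer quadratic polynomial that satisfies (a), satisfies (b) for the old variables, and contains no square of a new variable. For each new variable $x$, let $Q_x$ be an integer quadratic polynomial in $x$ and the discrete variables, nonnegative on their domain, with $x^2$-coefficient $g_x\ge1$.*

*Suppose the $Q_x$ have a common zero, and let $M$ be the minimum of $\tilde P$ over their common zeros. Let the integer $C\ge4$ bound $R$, the number of variables, and the sum of the absolute coefficients of all these polynomials. Then*

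$$P'=\tilde P+C^8\sum_x g_xQ_x\tag{4}$$

*is a program, and $M-1/C\le\min P'\le M$.*

Once its range is small, a program can be turned into a segmentation problem.

**Lemma 3.** *From a program $P$ of range $R$ one can construct a graph, rational data in $[-1,1]$, and rationals $\alpha$ and $\alpha'>0$ such that, for $\lambda=6$,*

$$\min P-\tfrac14\le\alpha+\alpha'\min F\le\min P.\tag{5}$$

*The time is polynomial in $R$ and the binary length of $P$. The graph is series-parallel if that of $P$ is, and its pathwidth exceeds that of $P$ by at most four.*

We use two elementary facts about width. First, a graph remains series-parallel when we delete an edge, or add a vertex adjacent to one vertex or to both ends of an edge.

Second, suppose we add disjoint, mutually nonadjacent pieces. Each has a path decomposition with bags of size at most $c$, and is adjacent only to one old vertex or to the ends of one old edge. Then the pathwidth grows by at most $c$. Indeed, for each piece we can repeat an old bag containing its neighbors and adjoin the bags of the piece in turn.

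*Proof of Theorem 2.* The problem is in NP, because the value of a partition can be computed in polynomial time.

For hardness, we transform a program $P$ of range $D^2$ into one of range $D$. Make each discrete variable $x$ real. A *copy* of $x$ is a pair $(p,q)$ of new discrete variables, with penalty

$$(x-Dp-q)^2.\tag{6}$$

Give each $x$ one copy. Next write each monomial that has a discrete factor as $xz$, where $x$ is a chosen discrete factor and $z$ is a variable or the constant $1$. Create two further copies $(p,q)$ and $(p',q')$ of $x$, and make the replacement

$$xz\ \longmapsto\ (Dp+q')z.\tag{7}$$

Call the resulting polynomial $\tilde P$, and let $Q_x$ be the sum of the penalties of the copies of $x$.

The equation $Q_x=0$ says exactly that $x\in\{0,\dots,D^2-1\}$ and that every copy holds its two digits in base $D$. Hence $\tilde P=P$ on the common zeros, and Lemma 2 applies with $M=\min P$.

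Taking the two digits in (7) from different copies keeps the graph series-parallel. If $xz$ is an edge, add $p$ and $q'$ adjacent to both its ends. Then add $q$ adjacent to $x,p$, add $p'$ adjacent to $x,q'$, and delete $xz$. All other copies are triangles attached at $x$.

Start from (3) with $R=2^K$, where $K$ is a power of two and is at most linear in the input length. After $\log_2K$ rounds the range is two. Each round multiplies the size, and the logarithm of the bound $C$, by at most an absolute constant. The final program therefore has polynomial length.

Taking $C\ge4\log_2K$ in every round makes the total loss in Lemma 2 at most $1/4$. Now apply Lemma 3. The quantity $\alpha+\alpha'\min F$ is at most $0$ for a yes instance and at least $1/2$ for a no instance. ∎

## 4. A LOWER BOUND FOR FIXED PATHWIDTH

This section shows that the power of the logarithm in Theorem 1 must grow linearly with $w$. We use ETH in the following equivalent form (Impagliazzo, Paturi, and Zane 2001): 3-SAT instances with $n$ variables and clauses in total cannot be solved in time $2^{o(n)}$.

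**Theorem 3.** *Assume ETH, and fix an integer $t\ge1$. No algorithm minimizes (1) on all graphs of pathwidth at most $5t+6$ in time $\exp(o(\log^{t+1}L))$. This holds even for $\lambda=6$ and rational data in $[-1,1]$.*

A round in Section 3 splits a number into two digits. Since we can now afford only a fixed number of rounds, each round must split it into many digits. Determining a digit requires its product with all the higher digits, but a bag cannot hold all of these at once.

We therefore store a digit as the difference of two neighboring registers. The higher digits are added to a register and removed again whenever they are needed. The threefold recursion below is adapted from lower bounds for parametric shortest paths (Carstensen 1983; Mulmuley and Shah 2001; Gajjar and Radhakrishnan 2019), and the restoring of registers recalls Ben-Or and Cleve (1992). Here the costs must also telescope to an exact square.

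Fix $m\ge2$. Let $\omega_0$ be the empty word, and define

$$\omega_i=\omega_{i-1}\,(+i)\,\omega_{i-1}\,(-i)\,\omega_{i-1}.\tag{8}$$

The occurrences of the words $\omega_i$ in this expansion of $\omega_m$ are called *blocks*. The letters $\pm i$ have *rank* $i$, and there are $2\cdot3^{m-i}$ of them.

Place a discrete variable of range $R\ge4$, called a *register*, between consecutive letters and at both ends. A letter $e=\pm i$ with left register $r_e$ and right register $r'_e$ has *digit* $d_e=\pm(r'_e-r_e)$. Put

$$Z=30\cdot3^m m^2R^3,\qquad H_i=Z^{m-i}.$$

Each block $U$ carries two polynomials, both zero if $U$ is empty. For $U=U_1\,e\,U_2\,f\,U_3$, with $e=+i$ and $f=-i$, they are

$$\mathrm{Left}(U)=\mathrm{Left}(U_1)+H_ir_ed_e,\qquad \mathrm{Right}(U)=\mathrm{Right}(U_3)+H_ir'_fd_f.\tag{9}$$

A letter $e=\pm i$ has a block $\omega_{i-1}$ on each side. Call the left one $U^-$ and the right one $U^+$. For a real variable $x$, define

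$$q_e=H_i^2d_e^2-2H_id_ex\pm2H_i\big[\mathrm{Left}(U^+)-\mathrm{Right}(U^-)\big],\tag{10}$$

$$Q=2\cdot3^m x^2+\sum_e3^{\mathrm{rank}(e)}q_e.\tag{11}$$

The sign in (10) is that of $e$. Every product of distinct variables in $Q$ involves either two consecutive registers, or a register and $x$.

**Lemma 4.** *If, for every $i$, all letters of rank $i$ have the same digit $d_i$, then*

$$Q=2\cdot3^m\Big(x-\sum_{i=1}^mH_id_i\Big)^2.$$

*Otherwise $Q>0$ for every real $x$.*

*Proof of Theorem 3.* We first transform a program $P$ of range $D^m$, where $D\ge m$, into one of range $R=D^2$. Replace each discrete variable $v$ by a new real variable $x_v$.

A *reader* for digit $i$ of $v$ consists of a fresh chain of registers and one further discrete variable $\delta$. Its *output* is the digit $d$ of one chosen letter $+i$. Its penalty is

$$Q+(Dd-\delta)^2,$$

with $x=x_v$ in $Q$.

Give $v$ one reader for each $i$. Then substitute $v=\sum_iD^{m-i}d_i$ in $P$ and expand. Replace each digit factor of each resulting monomial by the output of a fresh reader. This defines $\tilde P$. Let $Q_{x_v}$ be the sum of the penalties of all readers of $v$.

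By Lemma 4 these penalties are nonnegative. If they vanish, each chain has common digits satisfying $x_v=\sum_iH_id_i$. Since $|d_i|<R$ and $Z>2R$, all chains of $v$ have the same digits. The equations $Dd=\delta$ then force $0\le d_i<D$.

Conversely, any such digits can be realized with zero penalty. Start each chain at zero and add or subtract digits as the letters direct. The registers stay between $0$ and $m(D-1)<R$. Hence Lemma 2 applies with $M=\min P$.

The size grows by a factor $O(m^23^m)$. The new discrete variables form pieces of one or two readers. Each piece is adjacent only to the variables of one old monomial, where we identify $x_v$ with $v$.

Such a piece has a path decomposition with bags of size at most five. Keep the two output registers of the first reader in every bag, and sweep along each chain in consecutive pairs, including its variable $\delta$ at its output letter. Thus the pathwidth grows by at most five.

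Now take a 3-SAT instance of total size $n$. The textbook reduction (Cormen et al. 2009, sec. 34.5.5) gives a Subset Sum instance with $O(n)$ integers of $O(n)$ bits. Put

$$m=2\mu,\qquad R_j=2^{2\mu^{j+1}},$$

and choose an integer $\mu=\Theta(n^{1/(t+1)})$, at least two, so that $R_t$ is a valid range for (3). For $j\ge1$ and $D=2^{\mu^j}$, we have $R_j=D^m$, $R_{j-1}=D^2$, and $D\ge m$.

We may therefore apply the transformation $t$ times, with $C\ge4t$. The result has range $4^\mu$, size $2^{O(\mu)}$, coefficients of $\mu^{O(1)}$ bits, and pathwidth at most $5t+2$.

Lemma 3 gives a segmentation problem of pathwidth at most $5t+6$. Its length and construction time are $2^{O(\mu)}$. As in Theorem 2, its minimum decides the original instance. An algorithm with the stated running time would thus solve 3-SAT in time $\exp(o(\mu^{t+1}))=2^{o(n)}$. ∎

## 5. CONCLUSIONS

With finitely many states, the Viterbi algorithm is polynomial on every class of bounded treewidth. With continuous levels, least squares segmentation is NP-complete at treewidth two. At fixed pathwidth it is quasi-polynomial, and under ETH the power of the logarithm in Algorithm 1 is optimal up to a constant factor.

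Both lower bounds on running time also apply when the number of jumps is bounded rather than penalized, since solving that problem for every bound minimizes (1).

Precision is essential to the lower bounds. Integer data with $|y_v|\le Y$ have only $O(N^2Y)$ possible segment means. For fixed treewidth, the finite-state algorithm is then polynomial in $N$ and $Y$. Theorem 2 is therefore a weak NP-completeness result, and it cannot be made strong unless P = NP. Our results do not obstruct approximation by discretizing the levels.

Algorithm 1 applies to images with a fixed number of rows, but the graphs in Theorem 3 have unbounded degree and are not grids. We do not know whether such images admit a polynomial algorithm, nor the smallest pathwidth at which polynomial time fails.

## APPENDIX: PROOFS OF THE LEMMAS

### A.1 Proof of Lemma 1

Form a layered directed graph whose nodes are the labelings of the bags of $I$, with the prescribed labelings at the two ends. Join consecutive labelings when they agree on shared vertices. Each layer has at most $S=(|\Lambda|+\nu)^k$ nodes, and patterns correspond to paths through all layers.

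Every vertex and edge appearing in (2) lies in a bag of $I$. For edges, this holds because pairwise intersecting intervals have a common point. Charge each term to one such bag. Path costs are then affine functions of $(\theta_1,\theta_1^2,\dots,\theta_\nu,\theta_\nu^2)$. We allow this vector to range over all of $\mathbb R^{2\nu}$.

At stage $i$, divide the steps between layers into consecutive groups of $2^i$. We maintain a partition of $\mathbb R^{2\nu}$ into polyhedral cells. For each cell, each group, and each pair of end nodes joined by a path, we store a path that is optimal throughout the cell. At stage zero one cell suffices.

To merge two adjacent groups within a cell, we compare at most $S$ middle nodes for each pair of ends. Over all groups, these comparisons define at most $nS^4$ hyperplanes. They cut the cell into $O((nS^4)^{2\nu})$ cells on which all comparisons are constant. The new cells can be enumerated by inserting the hyperplanes one at a time and testing feasibility by linear programming.

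After $\lceil\log_2n\rceil$ stages there are $(nS)^{O(\log n)}$ cells, each with one optimal pattern. All coefficients are sums of polynomially many rationals of polynomial length. ∎

### A.2 Proof of Lemma 2

Condition (a) is clear. The coefficient of $x^2$ in $P'$ is $(C^4g_x)^2$, so (b) holds. Also $\min P'\le M$.

Fix the discrete variables, and write

$$Q_x=g_x(x-\xi_x)^2+\gamma_x.$$

Then $|\xi_x|\le C^2$, and $4g_x\gamma_x$ is a nonnegative integer. The polynomial $\tilde P$ is affine in $x$, with a slope of absolute value at most $C^2$ that depends on no real variable. Since $C^8u^2-C^2|u|\ge-C^{-4}/4$ for all $u$,

$$P'\ge\tilde P\big|_{x=\xi}+C^8\sum_xg_x\gamma_x-1/C.$$

If every $\gamma_x$ is zero, the right side is at least $M-1/C$.

Otherwise the middle term is at least $C^8/4$. The old real variables that minimize $\tilde P|_{x=\xi}$ have absolute value at most $C^2$, so that minimum has absolute value at most $C^5$. For the same reason $|M|\le C^5$. Since $C^8/4>2C^5+1$, we get $P'>M$. ∎

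### A.3 Proof of Lemma 3

*Reduction to signs.* Make each discrete variable $x$ real. A *unary copy* of $x$ consists of bits $j_1,\dots,j_{R-1}$, with sum $S$ and penalty

$$x^2-2xS+\sum_i(2i-1)j_i=(x-S)^2+\Big[\sum_i(2i-1)j_i-S^2\Big].$$

This is nonnegative, and it vanishes exactly when the ones come first and $x=S$.

Give each $x$ one copy. For each monomial $xz$ with a chosen discrete factor $x$, create another copy and replace $xz$ by $Sz$. Lemma 2 gives a program $P'$ of range two with

$$\min P-\tfrac14\le\min P'\le\min P.$$

In $P'$, a bit appears only in a linear term and in products with the real variables $x$ and $z$.

Write each bit as $(1+\sigma_s)/2$ with $\sigma_s=\pm1$, and minimize over the real variables. By (a) and (b), each contributes minus the square of a rational affine form in $\sigma$. A linear term $c\sigma_s$ equals $-(\sigma_s-c/2)^2$ plus a constant. Therefore

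$$\min P'=\text{const}-\max_\sigma\Phi(\sigma),\qquad \Phi(\sigma)=\sum_f\Big(a_f+\sum_{s\in f}a_{fs}\sigma_s\Big)^2.\tag{12}$$

There is one form $f$ for each variable of $P$, and one private form for each sign. Each sign occurs in at most three forms.

*The graph and data.* Choose a rational $\varepsilon>0$ such that all $|\varepsilon a_f|$ and $|\varepsilon a_{fs}|$ are at most $1/8$. An *anchor of weight $W$ at $y$* is a vertex with $W-1$ pendant leaves, all $W$ vertices having datum $y$. Build the following graph.

- For each form $f$, containing $n_f$ signs, create an anchor of weight $W-n_f$ at $\varepsilon a_f/(W-n_f)$. Call it the *hub* of $f$.
- For each sign $s$, occurring in $d\le3$ forms, create a *core* vertex with datum $0$. Join it to $d+1$ new anchors at $+1$ and $d+1$ new anchors at $-1$.
- For each $s\in f$ and each $\tau=\pm1$, create a *follower of type $\tau$* with datum $-\tau\varepsilon a_{fs}$. Join it to the core of $s$, the hub of $f$, and a new anchor at $\tau$.

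All anchors other than hubs have weight $W=400(E_0+1)$, where $E_0$ counts the edges other than the pendant edges of anchors.

*The form of a minimizer.* Let $\beta$ minimize $F$. Its levels are means, so they lie in $[-1,1]$. Each leaf has the value of its anchor, since otherwise giving it that value saves $6$ and costs at most $4$.

The choice $\beta=y$ costs at most $6E_0$, and every anchor has weight greater than $399E_0$. Hence every anchor lies within $1/8$ of its datum. In particular, hubs lie within $1/4$ of zero.

Fix a sign $s$, and count the edges at its core or followers whose ends have equal values. Each follower accounts for at most two, because its hub and its anchor differ. If the core equals none of its anchors, the count is therefore at most $4d$.

Otherwise the core lies within $1/8$ of some $\sigma_s\in\{-1,1\}$. The followers of type $-\sigma_s$ then have three neighbors with distinct values. The count is at most

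$$(d+1)+2d+d=4d+1.$$

This bound can be attained without changing any hub. Set the anchors at $\pm1$ belonging to $s$, with their leaves, to their data. Set the core and the followers of type $+1$ to $1$, and set the other followers to the values of their hubs. These vertices have total squared error at most

$$1+d(9/8)^2+d(3/8)^2<6.$$

Thus $\beta$ must attain the count $4d+1$, or this change would improve it.

It follows that the core, its anchors at $\sigma_s$, the followers of type $\sigma_s$, and their anchors share one value. Each other follower equals exactly one of its neighbors. That neighbor is its hub, which gives error at most $(3/8)^2$, whereas the alternatives give at least $(3/4)^2$. The remaining anchors, with their leaves, form separate segments.

*The value of a minimizer.* For any sign vector $\sigma$, let $\Pi(\sigma)$ be the partition just described. We have shown that $\min F$ is the least value of a partition $\Pi(\sigma)$. That value is

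$$\sum_vy_v^2-\sum_{A\in\Pi(\sigma)}\frac{\big(\sum_{v\in A}y_v\big)^2}{|A|}+6\,\#\{\text{edges between blocks}\}.$$

The number of edges between blocks does not depend on $\sigma$. The block of a core has fixed size and data sum

$$\sigma_s\Big[(2d+1)W-\varepsilon\sum_{f\ni s}a_{fs}\Big],$$

so its contribution is constant. The same holds for the separate anchors. The block of hub $f$ has size $W$ and data sum $\varepsilon(a_f+\sum_{s\in f}a_{fs}\sigma_s)$. Hence

$$\min F=\text{const}-\frac{\varepsilon^2}{W}\max_\sigma\Phi(\sigma).$$

Together with (12), this proves (5) with $\alpha'=W/\varepsilon^2$. All constants are explicit, and the construction takes polynomial time.

*Width.* Identify each variable of $P$ with its hub. To obtain the new graph, first add each core adjacent to the one or two variables it involves, and attach its private hub. Then replace each core-hub edge by two paths through followers, delete the original edges, and attach the remaining anchors and leaves. These operations preserve series-parallel graphs.

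For pathwidth, the vertices belonging to one sign form a piece adjacent to at most two old vertices, which were adjacent in the graph of $P$. Removing its core and private hub leaves a union of stars. The piece therefore has a path decomposition with bags of size at most four. The leaves of the other hubs are pieces of size one. ∎

### A.4 Proof of Lemma 4

Let $i$ be the least rank at which the digits disagree, with $i=m+1$ if there is none. For $l<i$, let $d_l$ be the common digit of rank $l$. Put $\xi_l=\sum_{j\le l}H_jd_j$, with $\xi_0=0$.

By induction on $l<i$, every block $U$ of type $\omega_l$ has equal end registers, say with value $r$, and

$$\mathrm{Left}(U)=\mathrm{Right}(U)=r\xi_l.$$

Consequently, a letter of rank $l\le\min(i,m)$ has

$$q_e=(x-\xi_{l-1}-H_ld_e)^2-(x-\xi_{l-1})^2.$$

The letters of each rank have total weight $2\cdot3^m$ in (11), so these terms telescope. If $i=m+1$, this proves the first assertion. Otherwise, with $z=x-\xi_{i-1}$,

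$$Q=3^i\sum_{\mathrm{rank}(e)=i}(z-H_id_e)^2+\sum_{\mathrm{rank}(e)>i}3^{\mathrm{rank}(e)}q_e.\tag{13}$$

Let $u$ be the largest value of $|z-H_id_e|$ among letters of rank $i$. Two of their integer digits differ, so $u\ge H_i/2>0$. Also

$$|z|+H_i\le u+(R+1)H_i\le3Ru.$$

The first term of (13) is at least $3u^2$.

Consider a block $U$ of type $\omega_j$ with $j\ge i$, and with left register $r$. In the expansion of $\mathrm{Left}(U)$ by (9), the terms of rank below $i$ sum to $r\xi_{i-1}$. The other terms have total absolute value at most $mR^2H_i$. The same holds for $\mathrm{Right}(U)$ and the right register.

For a letter of rank $l>i$, Equation (10) therefore gives

$$|q_e|\le H_l\big(R^2H_i+2R|z|+4mR^2H_i\big)\le5mR^2\,\frac{H_i}{Z}\,(|z|+H_i)\le\frac{u^2}{m3^m}.$$

These letters have total weight at most $2m3^m$. The second term of (13) is thus at least $-2u^2$, and $Q\ge u^2>0$. ∎
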